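# The Exact Price of Bias in Variance-Reduced Forward-Reflected-Backward Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a biased estimator costs in the forward-reflected-backward splitting (FRBS) method for $n$-finite-sum inclusions with a weak-Minty solution. Tran-Dinh and Nguyen-Trung proved oracle complexities of $\mathcal O(n^{2/3}\epsilon^{-2})$ for unbiased estimators and $\mathcal O(n^{3/4}\epsilon^{-2})$ for biased ones. They suspected that the gap comes from their analysis, and asked whether bias can be an advantage. We consider estimators whose error has conditional mean $1-\tau$ times the previous error. Under two regularity conditions, we prove that the best complexity over all such estimators and all constant stepsizes is, as $\epsilon\to0$,
$$\Theta\Big(\min\big\{n,\ n^{2/3}\tau^{-1/3}+\tau^{-3}\big\}\,\epsilon^{-2}\Big).$$
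The lower bound holds in dimension ten and allows nonlinear, adaptive estimators with unlimited memory. It follows that no estimator in this class beats SVRG. Optimally tuned SARAH needs $\Theta(n^{3/4}\epsilon^{-2})$ oracle calls, so the gap is real. In contrast, on co-hypomonotone problems we show that SARAH attains $\mathcal O(n^{2/3}\epsilon^{-2})$.

## 1 Introduction

**(a) Problem statement and assumptions.** We study the finite-sum composite inclusion
$$\text{Find } x^\star\in\mathbb R^p \text{ such that } 0\in\Phi x^\star:=Gx^\star+Tx^\star,\qquad G:=\frac1n\sum_{i=1}^nG_i, \tag{CI}$$
where each $G_i:\mathbb R^p\to\mathbb R^p$ is single-valued and $T:\mathbb R^p\rightrightarrows\mathbb R^p$ may be multivalued.

**Assumption 1.1.** The following conditions hold.

- (a) (**Average Lipschitz continuity**) $\frac1n\sum_i\|G_ix-G_iy\|^2\le L^2\|x-y\|^2$ for all $x,y$.
- (b) (**Weak-Minty solution**) There are a solution $x^\star$ and $\rho\ge0$ such that $\langle w,x-x^\star\rangle\ge-\rho\|w\|^2$ for all $(x,w)\in\operatorname{gra}\Phi$.
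- (c) (**Resolvent**) At the stepsize $\eta$ in use, $J_{\eta T}:=(\mathbb I+\eta T)^{-1}$ has nonempty values and a measurable selection.

This is the finite-sum setting of [17]. An $\epsilon$-solution is a random pair $(x,w)\in\operatorname{gra}\Phi$ with $\mathbb E\|w\|^2\le\epsilon^2$. An oracle call evaluates one $G_i$ at one point.

**(b) Motivation and goals.** In nonconvex minimization, biased recursive estimators such as SARAH [14] improve the factor $n^{2/3}$ known for SVRG [15] to the optimal $n^{1/2}$ [7, 12]. Tran-Dinh and Nguyen-Trung [17] brought these estimators to (CI) through FRBS [13]. Their bounds come out in the opposite order: $n^{2/3}$ for SVRG and $n^{3/4}$ for SARAH.

In [17, Section 4.3] they suggest that this reversal is caused by the proof. They also ask whether a biased estimator can outperform the unbiased ones in their scheme. Our goal is to settle both points by computing the complexity as a function of how long the bias persists.

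**(c) Challenges.** There are three obstacles.

- First, an estimator may query anywhere and remember everything. A hard instance must keep presenting it with new information, even in fixed dimension.
- Second, a large error does not by itself prevent convergence. The instance must turn the error into motion away from $x^\star$ while satisfying Assumption 1.1(b) everywhere.
- Third, it must exploit the persistence of the error. We use a non-normal linear block that moves the iterate in the direction in which the error will keep pushing it.

**(d) Our contributions.** Let $\tau\in(0,1]$ be the bias parameter of Definition 2.1, so that $\tau=1$ means unbiased. Define
$$q(n,\tau):=\min\big\{n,\ n^{2/3}\tau^{-1/3}+\tau^{-3}\big\}. \tag{1}$$

- (i) For every constant stepsize, every estimator in our class needs $\Omega(q(n,\tau)\epsilon^{-2})$ calls, even if $T=0$ and $\rho=0$ (Theorem 4.1).
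- (ii) A Hybrid-SVRG estimator, or the full batch when $q=n$, attains this bound for every $\tau$ (Corollary 3.1).
- (iii) Optimally tuned SARAH has complexity $\Theta(n^{3/4}\epsilon^{-2})$ (Corollary 4.2).
- (iv) If $\Phi$ is co-hypomonotone, then SARAH attains $\mathcal O(n^{2/3}\epsilon^{-2})$ (Corollary 3.2).

**Comparison.** The table lists the factor multiplying $\epsilon^{-2}$.

| Estimator | [17] | Here: weak Minty | Here: co-hypomonotone |
|---|---|---|---|
| Best unbiased | $\mathcal O(n^{2/3})$ | $\Theta(n^{2/3})$ | $\mathcal O(n^{2/3})$ |
| Tuned SARAH | $\mathcal O(n^{3/4})$ | $\Theta(n^{3/4})$ | $\mathcal O(n^{2/3})$ |
| Best with given $\tau$ | not determined | $\Theta(q(n,\tau))$ | $\mathcal O(n^{2/3}+\tau^{-2})$ |

The lower bound concerns FRBS with the estimators of Definition 2.1, for small $\epsilon$. It is not a bound on all algorithms for (CI).

**(e) Related work.**

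(i) *Weak-Minty problems.* The condition goes back to [5]; see [1] for a wider range of $\rho$. Variance-reduced reflected methods under this condition were developed in [16, 17]. Our Section 2(c) and Lemma 3.1(a) are variants of the analysis in [17].

(ii) *Monotone finite sums.* Methods with negative momentum or anchoring attain a $\sqrt n$ dependence [2, 4, 19]. Item (iv) does not compete with them. Its role is to identify when bias is harmful.

(iii) *Lower bounds.* Finite-sum lower bounds such as [7, 9, 19] depend on the problem class only, so they cannot separate two estimators. We are not aware of an earlier bound that depends on the persistence of the bias.

(iv) *Borrowed tools.* Hiding signs in disjoint bumps is classical in information-based complexity, for example for initial value problems [10]. A signed offset hidden in one component also appears in [19]. We use martingale approximation in the style of Gordin [8]. Conditioning on an earlier iterate is standard for dependent noise [6].

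**(f) Paper organization.** Section 2 defines the method and the estimators. Section 3 proves the upper bounds, and Section 4 proves the lower bound. Technical proofs are in the appendices.

**(g) Notation and basic concepts.** We write $\bar\tau:=1-\tau$. The $\sigma$-algebra $\mathcal F_k$ contains the instance and all randomness used before iteration $k$, and $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. The operator $\Phi$ is $\rho$-co-hypomonotone [3] if $\langle w-w',x-x'\rangle\ge-\rho\|w-w'\|^2$ for all pairs in its graph. We identify $\mathbb C$ with $\mathbb R^2$. The letters $c$ and $C$ denote positive absolute constants.

## 2 The Variance-Reduced FRBS Framework

**(a) The method.** Start from $x^{-1}=x^0\in\operatorname{dom}T$. At iteration $k\ge0$, form an estimate $\widetilde S^k$ of $S^k:=2Gx^k-Gx^{k-1}$ and update
$$x^{k+1}\in J_{\eta T}(x^k-\eta\widetilde S^k). \tag{VrFRBS}$$
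For $T=0$ this is the stochastic optimistic gradient method. We set $e^k:=\widetilde S^k-S^k$ and $e^{-1}:=0$.

An *estimator* is any randomized rule that makes at least one oracle call per iteration, at indices and points of its choice. It returns $\widetilde S^k$ as a measurable function of its seed, the iterates, and all answers received so far.

**(b) The class of estimators.** Let $V_G:=\sup_{i,x}\|G_ix-Gx\|$.

**Definition 2.1.** Let $\tau\in(0,1]$ and $\Xi>0$. An estimator belongs to $\mathcal A(\tau,\Xi)$ if, on every instance and for every $k\ge0$:

- (A1) $\mathbb E_k[e^k]=(1-\tau)e^{k-1}$;
- (A2) $e^k\in\operatorname{span}\{G_ix-Gx: i\le n,\ x\in\mathbb R^p\}$;
- (A3) $\mathbb E\|e^k\|^4\le\Xi V_G^4$.

Condition (A1) is the bias model of [17, Section 4.1]. Condition (A2) forbids errors in directions along which all components agree. Condition (A3) excludes very heavy tails, and $\Xi$ may depend arbitrarily on $n$ and $\tau$. SAGA, which is unbiased, does not satisfy (A2) and is not covered by our lower bound.

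Let $\mathcal B$ be a fresh i.i.d. batch of size $b$, and let $G_{\mathcal B}$ be the average of its components. Put $S^j_{\mathcal B}:=2G_{\mathcal B}x^j-G_{\mathcal B}x^{j-1}$. With $\widetilde S^0:=S^0$, we consider
$$\widetilde S^k:=\begin{cases}S^k&\text{with probability }\tau,\\ \widetilde S^{k-1}+S^k_{\mathcal B}-S^{k-1}_{\mathcal B}&\text{otherwise},\end{cases}\tag{SARAH}$$
$$\widetilde S^k:=\bar\tau\big[\widetilde S^{k-1}+S^k_{\mathcal B}-S^{k-1}_{\mathcal B}\big]+\tau\big[G\tilde x^k+S^k_{\mathcal B}-G_{\mathcal B}\tilde x^k\big]. \tag{HSVRG}$$
Both come from [17], except that our snapshot $\tilde x^k:=x^{\ell\lfloor k/\ell\rfloor}$ is refreshed every $\ell$ iterations. For $\tau=1$, (HSVRG) is SVRG [11].

Set $\xi^{k+1}:=(x^k-x^{k+1})/\eta-\widetilde S^k\in Tx^{k+1}$, take any $\xi^0\in Tx^0$, and let $w^k:=Gx^k+\xi^k$. For a horizon $K$, define
$$W^2:=\sum_{k=0}^K\mathbb E\|w^k\|^2,\qquad X^2:=\sum_{k=1}^K\mathbb E\|x^k-x^{k-1}\|^2,\qquad \mathcal E^2:=\sum_{k=0}^K\mathbb E\|e^k\|^2.$$
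In the upper bounds we assume that these are finite, which is automatic for the two estimators above. The next lemma is proved in Appendix A.1.

**Lemma 2.1.** Both (SARAH) and (HSVRG) belong to $\mathcal A(\tau,C\tau^{-4})$. They satisfy, respectively,
$$\mathcal E^2\le\frac{9}{b\tau}L^2X^2\qquad\text{and}\qquad \mathcal E^2\le\frac{(3+\tau\ell)^2}{b\tau}L^2X^2.$$

The membership proof also covers mini-batch SGD, loopless SVRG, and Hybrid SGD [18] with $\widetilde S^0=S^0$.

**(c) Equivalent representation and key estimate.** Put
$$g^k:=Gx^k-Gx^{k-1},\qquad y^k:=x^k+\eta(w^k-g^k),\qquad z^k:=y^k-\eta w^k.$$
These vectors are $\mathcal F_k$-measurable, and (VrFRBS) gives
$$y^{k+1}=z^k-\eta e^k,\qquad x^{k+1}-x^k=-\eta(w^{k+1}-g^{k+1}+g^k+e^k). \tag{2}$$
Let $R_0:=\|y^0-x^\star\|$. If $T=0$, then $R_0\le(1+\eta L)\|x^0-x^\star\|$.

**Lemma 2.2.** Suppose that Assumption 1.1 and (A1) hold, and $\eta\ge8\rho$. Let $B:=-\sum_{k=0}^K\mathbb E\langle e^k,z^k\rangle$. Then
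$$\tfrac12W^2\le\frac{R_0^2}{\eta^2}+4L^2X^2+\mathcal E^2+\frac{2B}{\eta},\qquad X\le\eta(W+2LX+\mathcal E).$$

*Proof.* By the definitions and Assumption 1.1(b),
$$\begin{aligned}\|z^k-x^\star\|^2&=\|y^k-x^\star\|^2-2\eta\langle w^k,x^k-x^\star\rangle-\eta^2\|w^k\|^2+2\eta^2\langle w^k,g^k\rangle\\&\le\|y^k-x^\star\|^2-\tfrac{\eta^2}2\|w^k\|^2+4\eta^2\|g^k\|^2.\end{aligned}$$
Expand $\|y^{k+1}-x^\star\|^2$ using (2), take expectations, and sum over $k$. Since $\mathbb Ee^k=0$ and $\|g^k\|\le L\|x^k-x^{k-1}\|$, the first inequality follows. The second follows from (2) and Minkowski's inequality. ∎

## 3 Upper Complexity Bounds

### 3.1 Convergence analysis of VrFRBS

The bias enters Lemma 2.2 only through $B$. The following lemma is proved in Appendix A.2.

**Lemma 3.1.** Under the conditions of Lemma 2.2:

- (a) $B\le\eta\tau^{-1}\mathcal E(W+\mathcal E)$.
- (b) If $\Phi$ is $\rho$-co-hypomonotone, then $B\le6\eta\big(\tau^{-1}\mathcal E^2+\tau^{-1/2}\mathcal ELX\big)$.

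**Theorem 3.1.** Suppose that Assumption 1.1 and (A1) hold, and $8\rho\le\eta\le\frac1{14L}$. Suppose also that either

- (a) $\mathcal E^2\le\tau^2L^2X^2$, or
- (b) $\Phi$ is $\rho$-co-hypomonotone and $\mathcal E^2\le\tau L^2X^2$.

Then
$$\frac1{K+1}\sum_{k=0}^K\mathbb E\|w^k\|^2\le\frac{4R_0^2}{\eta^2(K+1)}.$$

*Proof.* In both cases $\mathcal E\le LX$, so Lemma 2.2 gives $LX\le W/11$. By Lemma 3.1, the quantity $4L^2X^2+\mathcal E^2+2B/\eta$ is at most $7L^2X^2+2LXW$ in case (a), and at most $29L^2X^2$ in case (b). Both bounds are at most $\frac{29}{121}W^2\le\frac14W^2$. Lemma 2.2 completes the proof. ∎

### 3.2 Oracle complexity with concrete estimators

Assume $L\rho\le1/112$ and take $\eta=1/(14L)$. Under Theorem 3.1, a uniformly chosen iterate is an $\epsilon$-solution after $\mathcal O(L^2R_0^2\epsilon^{-2})$ iterations.

**Corollary 3.1.** For every $\tau\in(0,1]$, some estimator in $\mathcal A(\tau,C\tau^{-4})$ finds an $\epsilon$-solution with $\mathcal O(n+q(n,\tau)L^2R_0^2\epsilon^{-2})$ calls.

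*Proof.* The exact estimator belongs to every class and costs $n$ calls per iteration. Alternatively, use (HSVRG) with $\ell=\lceil(n\tau)^{1/3}\rceil$ and $b=\lceil(3+\tau\ell)^2\tau^{-3}\rceil$. Lemma 2.1 gives case (a) of Theorem 3.1. The average cost per iteration is $\mathcal O(b+n/\ell)=\mathcal O(\tau^{-3}+n^{2/3}\tau^{-1/3})$. ∎

**Corollary 3.2.** Suppose that $\Phi$ is $\rho$-co-hypomonotone. Then (SARAH) with $\tau=n^{-1/3}$ and $b=\lceil9n^{2/3}\rceil$ needs $\mathcal O(n+n^{2/3}L^2R_0^2\epsilon^{-2})$ calls in expectation. For any $\tau$, (HSVRG) attains $\mathcal O(n+(n^{2/3}+\tau^{-2})L^2R_0^2\epsilon^{-2})$.

*Proof.* For (HSVRG), take $\ell=\lceil n^{1/3}\rceil$ and $b=\lceil(3+\tau\ell)^2\tau^{-2}\rceil$. For both estimators, Lemma 2.1 gives case (b) of Theorem 3.1. The costs per iteration are $\mathcal O(b+n\tau)$ and $\mathcal O(b+n/\ell)$, respectively. ∎

## 4 Lower Complexity Bounds

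### 4.1 The class of hard instances

We first treat $L=1$, $\eta\le1$, and $T=0$. A point is written as $x=(u,r)$ with $u=(a,s)$, where $a\in\mathbb C^3$, $s\in\mathbb R^3$, and $r\in\mathbb R$. The three blocks have different roles.

- The *clock* $a$ moves at constant speed through a long sequence of cells, each of which hides a sign.
- The *probe* $s$ receives the estimation error and amplifies it.
- The *reservoir* $r$ pays for the motion of the clock and is refilled by the probe. The residual stays large as long as $r$ does.

Fix a small absolute constant $c_0\le1/64$, determined by Lemma 4.4, and let $N$ be a large parameter. In this section and Appendix B, the symbols $\mathcal O$ and $o$ refer to $N\to\infty$. Their constants depend only on $(n,\tau,\eta,\Xi)$. We write $Z=\mathcal O_P(\lambda_N)$ if $Z/\lambda_N$ is bounded in probability, uniformly in $N$ and in the estimator. Lemmas 4.1–4.4 are proved in Appendix B.

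**(a) The probe.** Put $\delta:=c_0/2400$ and
$$\gamma:=\max\{1,\min\{\eta^2/\tau^2,1/\tau\}\},\qquad \alpha:=c_0\min\{\eta,\tau\},\qquad \beta:=\alpha\sqrt{\delta\gamma}.$$
Then $\alpha\gamma\le c_0$ and $\alpha,\beta\le c_0\eta$. Define
$$A:=\frac1\eta\begin{pmatrix}\alpha&0&0\\-\beta&\alpha&0\\0&-\beta&\alpha\end{pmatrix},\qquad v:=\begin{pmatrix}1\\0\\1\end{pmatrix}.$$
The *response* to a scalar input $(\mathsf f^t)$ is the solution of
$$s^{t+1}=s^t-\eta A(2s^t-s^{t-1})-\eta\mathsf f^tv,\qquad s^{-1}=s^0=0. \tag{3}$$

**Lemma 4.1.** There are absolute constants $c_1,C_1>0$ and a number $\vartheta\in(0,c_0]$ such that $H(s):=\eta(\langle As,s\rangle-\vartheta\langle v,s\rangle^2)$ has the following properties.

- (a) The response to $\mathsf f^t=\bar\tau^t$ satisfies $\sum_{t\ge0}H(s^t)\ge\mathcal G:=c_1\gamma\eta^2/\tau^2$.
- (b) If $|\mathsf f^t|\le3\bar D$ for all $t$, then the response is bounded and, for all $k$,
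$$\sum_{t<k}\Big[H(s^t)-\frac{\eta\bar D^2}{4\vartheta}\Big]\ge-\frac{C_1\gamma\eta^2\bar D^2}{\alpha}\,k-\mathcal O(\bar D^2).$$

The next lemma fixes the radius $m$ of the cells and the size $\bar D$ of the hidden field. It is the source of formula (1).

**Lemma 4.2.** There are an even integer $m\ge8$ and a number $\bar D>0$, depending only on $(n,\tau,\eta)$, such that $\mu:=\bar D(1+\tau m)/5$ satisfies
$$\mathcal G\mu^2=16m,\qquad \sqrt n\,\bar D\le c_0m,\qquad C_1\gamma\eta^2\bar D^2\le\alpha,\qquad m\le\frac{Cn}{q(n,\tau)\eta^2}.$$

**(b) The clock.** Let $(\phi_1,\phi_2,\phi_3):=(N^{-1},N^{-7/4},N^{-5/2})$ and $\omega_l:=e^{\mathrm i\phi_l}$. Let $\Lambda$ be the diagonal matrix with entries $\omega_l(1-\omega_l)/(\eta(2\omega_l-1))$.

**Lemma 4.3.** For large $N$, there is $a^0$ such that the sequence defined by $a^{-1}=a^0$ and $a^{k+1}=a^k-\eta\Lambda(2a^k-a^{k-1})$ satisfies
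$$N\le\|a^k\|\le1.75N,\qquad \|\Lambda a^k\|\ge\frac1{2\eta},\qquad \eta|\langle\Lambda a^k,a^k\rangle|\le1.$$
Moreover, for $k,k'\ge0$, the distance $\|a^k-a^{k'}\|$ equals $|k-k'|+o(1)$ if $|k-k'|\le4m$. It is at least $3m$ if $4m\le|k-k'|\le N^{5/2}$.

**(c) The operator.** Set the budget $Q:=nN^2/(128m)$ and fix a horizon $K\le Q$. For $1\le j\le K/(4m)$, *cell* $j$ is the open ball of radius $m$ around $a^{4mj}$. The cells are disjoint. Let $\psi_j(a):=(m-\|a-a^{4mj}\|)_+$.

Draw indices $i_j\in\{1,\dots,n\}$ and signs $\sigma_j\in\{\pm1\}$, all independently and uniformly. Define
$$D_i(a):=\frac{n\bar D}m\sum_{j:\,i_j=i}\sigma_j\psi_j(a),\qquad D(a):=\frac1n\sum_iD_i(a)=\frac{\bar D}m\sum_j\sigma_j\psi_j(a).$$
Thus $|D|\le\bar D$. Next, put
$$f_i(u):=\big(\Lambda a,\ As+D_i(a)v\big),\qquad h(u):=\langle\Lambda a,a\rangle+\frac{H(s)}\eta-\frac{\bar D^2}{4\vartheta}.$$
The function $h$ does not depend on the hidden indices or signs. Let
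$$\chi(u,r):=\min\Big\{1,\Big(2-\frac{2\max\{\|u\|,N\}}r\Big)_+\Big\}\quad\text{for }r>0,$$
and let $\chi:=0$ otherwise. The components and the starting point are
$$G_i(u,r):=\chi(u,r)\Big(f_i(u),\ -\frac{h(u)}r\Big),\qquad x^0:=(a^0,0,5N), \tag{4}$$
with $G_i:=0$ where $\chi=0$.

**Lemma 4.4.** If $c_0$ is small enough and $N$ is large, every instance (4) satisfies Assumption 1.1 with $L=1$, $\rho=0$, and $x^\star=0$. Also, $\|x^0\|\le6N$ and $V_G=\mathcal O(1)$.

### 4.2 Analysis of VrFRBS on the hard instances

Run an estimator from $\mathcal A(\tau,\Xi)$ for $K$ iterations, with at most $Q$ calls in expectation. Probabilities refer to both the instance and the seed.

The components differ only along $(0,v,0)$. By (A2), $e^k=\mathsf e^k(0,v,0)$ for a scalar $\mathsf e^k$. By (A1) and (A3), the innovations $\mathsf d^k:=\mathsf e^k-\bar\tau\mathsf e^{k-1}$ are martingale differences with $\mathbb E(\mathsf d^k)^4=\mathcal O(1)$. Hence, if $\zeta_t$ is $\mathcal F_t$-measurable and $\mathbb E\zeta_t^4=\mathcal O(1)$, Doob's inequality gives
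$$\max_{k\le K}\Big|\sum_{t<k}\zeta_t\mathsf d^t\Big|=\mathcal O_P(\sqrt K)=\mathcal O_P(N). \tag{5}$$

Let $k_*$ be the first $k\le K$ with $\chi(x^k)<1$, or $K$ if there is none. Up to time $k_*$, the clock follows Lemma 4.3. The probe is the response (3) to the input $\mathsf e^t+\widehat D^t$, where $\widehat D^t:=2D(a^t)-D(a^{t-1})$.

A call to $G_i$ *hits* cell $j$ if $i=i_j$ and the clock block of the query point lies in that cell. Let $\mathcal N$ be the number of cells that are hit. The first lemma shows that the cells that are missed force large innovations.

**Lemma 4.5.** We have $\mathbb E\mathcal N\le4Q/n$ and
$$\sum_{t<k_*}(\mathsf d^t)^2\ge\frac{\mu^2}2\Big(\frac{k_*}{4m}-\mathcal N\Big)-\mathcal O_P(N).$$

*Proof.* Until cell $j$ is hit, $i_j$ is conditionally uniform on the indices not yet tried there. While fewer than $n/2$ indices have been tried, a call therefore hits with probability at most $2/n$. The expected number of cells in which at least $n/2$ indices are tried is at most $2Q/n$. This proves the first claim.

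Let $\mathcal H$ be generated by the seed, all indices $i_j$, and the calls and answers of the $K$ iterations. The iterates, the estimates, $k_*$, and the set of cells hit are $\mathcal H$-measurable. Changing the sign of a cell that is not hit changes no answer. Given $\mathcal H$, those signs are therefore independent and uniform.

For $4mj\le k_*$, let
$$I_j:=\{4mj-m/2,\dots,4mj-1\},\qquad M_j:=\sum_{t\in I_j}\mathsf d^t.$$
For $t<k_*$, the sum $\mathsf e^t+\widehat D^t$ is $\mathcal H$-measurable, because it can be read from $\widetilde S^t$ and the iterates.

For $t\in I_j$, the points $a^t,a^{t-1},a^{t-2}$ lie in cell $j$. Along them, $\psi_j(a^{t'})=m-4mj+t'+o(1)$. Hence
$$\widehat D^t-\bar\tau\widehat D^{t-1}=\frac{\sigma_j\bar D}m\big(1+\tau(m-4mj+t)+o(1)\big).$$
Since $m-4mj+t\ge m/2$, summing over $I_j$ gives $M_j=Z_j-\sigma_j\mu_j$. Here $Z_j$ is $\mathcal H$-measurable, and $\mu_j\ge\mu$ is deterministic.

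If $\sigma_jZ_j\le0$, then $M_j^2\ge\mu^2$. For the cells that are not hit, these events are conditionally independent and have probability at least $1/2$. There are $\mathcal O(N^2)$ cells, so Chebyshev's inequality given $\mathcal H$ yields
$$\sum_{4mj\le k_*}M_j^2\ge\frac{\mu^2}2\Big(\frac{k_*}{4m}-\mathcal N\Big)-\mathcal O_P(N).$$
Finally, expand each $M_j^2$. The cross terms form a sum of the type (5), and the diagonal terms add up to at most $\sum_{t<k_*}(\mathsf d^t)^2$. ∎

The second lemma shows that the probe converts innovations into a gain for the reservoir.

**Lemma 4.6.** We have
$$\eta\sum_{t<k_*}h(u^t)\ge\mathcal G\sum_{t<k_*}(\mathsf d^t)^2-2k_*-\mathcal O_P(N).$$
Moreover, $\sum_{t<k_*}h(u^t)^2=\mathcal O_P(N^2)$ and $\|s^{k_*}\|=\mathcal O_P(\sqrt N)$.

*Proof.* Let $s_e$ and $s_D$ be the responses to $\mathsf e$ and $\widehat D$. We define both up to time $K$, computing $\widehat D$ along the sequence of Lemma 4.3. Then $s^t=s_e^t+s_D^t$ for $t\le k_*$. The sequence $s_D$ is bounded and $\mathcal F_0$-measurable.

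The state $Y^t:=(\mathsf e^{t-1},s_e^t,s_e^{t-1})$ satisfies
$$Y^0=0,\qquad Y^{t+1}=\mathcal MY^t+\mathsf d^t\mathbf b$$
for a fixed matrix $\mathcal M$ and vector $\mathbf b$. The eigenvalues of $\mathcal M$ are $\bar\tau$ and the roots of $\lambda^2-(1-2\alpha)\lambda-\alpha$. All lie in the open unit disc. Hence $\mathbb E\|Y^t\|^4=\mathcal O(1)$ and $\max_{t\le K}\|Y^t\|=\mathcal O_P(\sqrt N)$. With Lemma 4.3, this proves the last two claims.

Regard $H$ as a quadratic form of the middle block of the state, and set $\mathcal V(Y):=\sum_{t\ge0}H(\mathcal M^tY)$. Lemma 4.1(a) says that $\mathcal V(\mathbf b)\ge\mathcal G$. For a fixed linear form $\mathcal L$,
$$H(s_e^t)=\mathcal V(Y^t)-\mathcal V(Y^{t+1})+\mathsf d^t\mathcal L(Y^t)+(\mathsf d^t)^2\mathcal V(\mathbf b).$$
Summing and using (5) gives
$$\sum_{t<k_*}H(s_e^t)\ge\mathcal G\sum_{t<k_*}(\mathsf d^t)^2-\mathcal O_P(N).$$

The mixed term in $H(s_e^t+s_D^t)$ has the form $\langle p^t,Y^t\rangle$, where $p^t$ is bounded and $\mathcal F_0$-measurable. The vectors $\pi^t:=\sum_{j=t}^K(\mathcal M^\top)^{j-t}p^j$ have the same two properties, and
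$$\langle p^t,Y^t\rangle=\langle\pi^t,Y^t\rangle-\langle\pi^{t+1},Y^{t+1}\rangle+\mathsf d^t\langle\pi^{t+1},\mathbf b\rangle.$$
By (5), the mixed terms sum to $\mathcal O_P(N)$.

By Lemmas 4.1(b) and 4.2, the terms $H(s_D^t)-\eta\bar D^2/(4\vartheta)$ sum to at least $-k_*-\mathcal O(1)$. By Lemma 4.3, the clock contributes at least $-k_*$. Adding the four contributions proves the claim. ∎

We can now prove the main result.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Fix $n\ge1$, $\tau\in(0,1]$, and $\Xi,\eta,L,R>0$. Then there is $\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$.

Run (VrFRBS) for $K$ iterations with an estimator in $\mathcal A(\tau,\Xi)$. Suppose that on every instance its expected number of calls is at most
$$c\,q(n,\tau)\,\frac{L^2R^2}{\epsilon^2}.$$
Then some instance in $\mathbb R^{10}$ satisfies Assumption 1.1 with $T=0$, $\rho=0$, and $\|x^0-x^\star\|\le R$, and on this instance
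$$\mathbb P\Big(\min_{0\le k\le K}\|Gx^k\|\ge2\epsilon\Big)\ge\frac12.$$
In particular, no selection among the iterates is an $\epsilon$-solution.

*Proof.* First, consider the normalized instance (4). Every iteration makes a call, so a budget of $Q$ implies $K\le Q$. We may assume $K\ge1$. Combining Lemmas 4.5 and 4.6 with $\mathcal G\mu^2=16m$ gives
$$\eta\sum_{t<k_*}h(u^t)\ge-8m\mathcal N-\mathcal O_P(N). \tag{6}$$
By Markov's inequality, $8m\mathcal N\le128mQ/n=N^2$ with probability at least $3/4$.

Next, we follow the reservoir. For $t<k_*$, put $\varrho_t:=\eta h(u^t)/r^t$, and let $\varrho_{-1}:=\varrho_0$. Since $r^t\ge2N$, Lemma 4.6 gives $\sum_{t<k_*}\varrho_t^2=\mathcal O_P(1)$. The last coordinate of (VrFRBS) is
$$r^{t+1}=r^t+2\varrho_t-\varrho_{t-1}.$$
Therefore $\tilde r^t:=r^t-\varrho_{t-1}$ satisfies
$$(\tilde r^{t+1})^2=(\tilde r^t)^2+2\eta h(u^t)+\varrho_t^2-2\varrho_t\varrho_{t-1}.$$
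Summing and using (6), we get
$$(\tilde r^{k_*})^2\ge25N^2-16m\mathcal N-\mathcal O_P(N).$$
We also have $r^{k_*}\ge2N-\mathcal O_P(1)$, which determines the sign.

Thus, with probability at least $3/4-o(1)$, we have $r^{k_*}\ge4N$ and $\|u^{k_*}\|\le2N$. On this event $\chi(x^{k_*})=1$, so $k_*=K$ and
$$\|Gx^k\|\ge\|\Lambda a^k\|\ge\frac1{2\eta}\qquad\text{for all }k\le K.$$
For large $N$, some fixed choice of the hidden indices and signs gives this event probability at least $1/2$.

Now let $L$ and $R$ be general, with $\eta L\le2$. Use the construction with stepsize $\eta':=\eta L/2$ and $N:=R/(24\eta\epsilon)$. With $\lambda:=R/(6N)$, replace $G_i$ by $\frac{L\lambda}2G_i(\cdot/\lambda)$ and $x^0$ by $\lambda x^0$. Conditions (A1)–(A3) are invariant under this rescaling. The residual bound becomes $2\epsilon$, and Lemma 4.2 gives
$$Q\ge\frac{q(n,\tau)\eta'^2N^2}{C}=\frac{q(n,\tau)L^2R^2}{48^2C\epsilon^2}.$$

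Finally, if $\eta L>2$, take $G_i=L\mathbb I$ and $\|x^0\|=R$. By (A2), the estimator is exact. We have
$$x^1=(1-\eta L)x^0,\qquad x^{k+1}=(1-2\eta L)x^k+\eta Lx^{k-1}.$$
The iterates alternate in sign and grow in norm, so $\|Gx^k\|\ge LR\ge2\epsilon$ for small $\epsilon$. ∎

### 4.3 Exact oracle complexity with concrete estimators

The complexities below are worst-case over Assumption 1.1 with $L\rho\le1/112$. We let $\epsilon\to0$ with $n$, $\tau$, $\Xi$, and the stepsize fixed.

**Corollary 4.1.** The best complexity of (VrFRBS) over all constant stepsizes and all estimators in $\bigcup_\Xi\mathcal A(\tau,\Xi)$ is $\Theta(q(n,\tau)L^2R_0^2\epsilon^{-2})$. Its minimum over $\tau$ has order $n^{2/3}L^2R_0^2\epsilon^{-2}$, which SVRG attains.

*Proof.* Combine Theorem 4.1 and Corollary 3.1. Note that $q(n,\tau)\ge n^{2/3}$ and $q(n,1)\le2n^{2/3}$. ∎

**Corollary 4.2.** The best complexity of (SARAH) over all $\eta$, $b$, and $\tau$ is $\Theta(n^{3/4}L^2R_0^2\epsilon^{-2})$. If $\tau\le n^{-1/3}$, no choice of $\eta$ and $b$ improves on full-batch FRBS by more than a constant factor.

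*Proof.* The upper bound is due to [17]. It also follows from Theorem 3.1(a) with $\tau=n^{-1/4}$ and $b=\lceil9n^{3/4}\rceil$.

If $\tau\le n^{-1/4}$, then $q(n,\tau)\ge n^{3/4}$. If $\tau\le n^{-1/3}$, then $q(n,\tau)=n$. In both cases we apply Theorem 4.1.

If $\tau>n^{-1/4}$, each iteration costs at least $n\tau>n^{3/4}$ calls in expectation. Theorem 4.1 with one component shows that exact FRBS needs $\Omega(L^2R_0^2\epsilon^{-2})$ iterations on some instance. On $n$ copies of that component, (SARAH) is exact and needs just as many. ∎

These corollaries answer the finite-sum question of [17] in the negative for the class of Definition 2.1. That class contains all three biased estimators proposed there.

The suspicion expressed in [17] is correct for co-hypomonotone problems. There, two trajectories stay close, which limits the correlation between the error and the iterate. A weak-Minty solution gives no such control. At $\tau=n^{-1/3}$, SARAH matches SVRG in the first case and loses its whole advantage over the full batch in the second.

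## Appendix A: The Proof of Technical Results in Sections 2 and 3

### A.1 The proof of Lemma 2.1 (the two estimators)

Condition (A1) follows from the definitions. Apart from a SARAH refresh, each update multiplies the old error by $1$ or $\bar\tau$. It then adds a combination of vectors $G_{\mathcal B}x-Gx$ with total absolute weight at most $6$. This gives (A2).

For (HSVRG), it also gives $\|e^k\|\le6V_G/\tau$. For (SARAH), $\|e^k\|$ is at most $6V_G$ times the number of steps since the last refresh. That number is dominated by a geometric variable with parameter $\tau$. This gives (A3).

Let $U^k$ and $\widetilde U^k$ be the conditionally centered versions of $S^k_{\mathcal B}-S^{k-1}_{\mathcal B}$ and $S^k_{\mathcal B}-G_{\mathcal B}\tilde x^k$. The snapshot is at most $\ell-1$ steps old. Assumption 1.1(a) and Minkowski's inequality therefore give
$$\sum_{k\le K}\mathbb E\|U^k\|^2\le\frac{9L^2X^2}b,\qquad \sum_{k\le K}\mathbb E\|\widetilde U^k\|^2\le\frac{\ell^2L^2X^2}b.$$
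The two estimators satisfy, respectively,
$$\mathbb E\|e^k\|^2=\bar\tau\big(\mathbb E\|e^{k-1}\|^2+\mathbb E\|U^k\|^2\big),\qquad \mathbb E\|e^k\|^2=\bar\tau^2\mathbb E\|e^{k-1}\|^2+\mathbb E\|\bar\tau U^k+\tau\widetilde U^k\|^2.$$
Summing over $k$ proves both bounds. ∎

### A.2 The proof of Lemma 3.1 (the bias term)

(a) By (2), $z^k-z^{k-1}=-\eta(w^k+e^{k-1})$. Hence (A1) gives $\mathbb E\langle e^0,z^0\rangle=0$ and
$$\mathbb E\langle e^k,z^k\rangle=\bar\tau\,\mathbb E\langle e^{k-1},z^{k-1}\rangle-\eta\bar\tau\,\mathbb E\langle e^{k-1},w^k+e^{k-1}\rangle.$$
Unroll this recursion, sum over $k$, and apply the Cauchy–Schwarz inequality.

(b) Extend the monotone operator $\Phi^{-1}+\rho\mathbb I$ to a maximally monotone operator $\mathsf M$. Then $\bar\Phi:=(\mathsf M-\rho\mathbb I)^{-1}$ is a $\rho$-co-hypomonotone extension of $\Phi$. By Minty's theorem, the inclusion $y\in\mathsf Mw+(\eta-\rho)w$ has a unique solution $w$, which is Lipschitz in $y$. Thus $J:=J_{\eta\bar\Phi}$ is single-valued, Lipschitz, and defined everywhere.

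For any $\bar y$, let $\Delta:=w^t-(\bar y-J\bar y)/\eta$. The expansion used in Lemma 2.2 gives
$$\begin{aligned}\|z^t-J\bar y\|^2&=\|y^t-\bar y\|^2-2\eta\langle\Delta,x^t-J\bar y\rangle-\eta^2\|\Delta\|^2+2\eta^2\langle\Delta,g^t\rangle\\&\le\|y^t-\bar y\|^2+2\eta^2\|g^t\|^2.\end{aligned}$$
Since $y^t=z^{t-1}-\eta e^{t-1}$, induction yields, for $j\le k$,
$$\|z^k-J^{k-j}z^j\|\le\eta\sum_{t=j}^{k-1}\|e^t\|+\eta\Big(2\sum_{t=j+1}^k\|g^t\|^2\Big)^{1/2}. \tag{7}$$

Let $l:=\lceil1/\tau\rceil$ and $j_i:=\max\{k+1-il,0\}$. Decompose
$$e^k=\sum_{i\ge0}e^{k,i},\qquad e^{k,i}:=\mathbb E_{j_i}[e^k]-\mathbb E_{j_{i+1}}[e^k].$$
By (A1), $\mathbb E_j[e^k]=\bar\tau^{k+1-j}e^{j-1}$. Consequently, $\sum_{k\le K}\mathbb E\|e^{k,i}\|^2\le\exp(-2i)\,\mathcal E^2$.

The vector $J^{k-j_{i+1}}z^{j_{i+1}}$ is $\mathcal F_{j_{i+1}}$-measurable, so we may subtract it from $z^k$ in $\mathbb E\langle e^{k,i},z^k\rangle$. Since $k-j_{i+1}\le(i+1)l$, the estimate (7) and the Cauchy–Schwarz inequality give
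$$B\le\eta\mathcal E\sum_{i\ge0}\exp(-i)\Big((i+1)l\,\mathcal E+\sqrt{2(i+1)l}\,LX\Big).$$
The claim follows from $l\le2/\tau$ and $\sum_{i\ge0}(i+1)\exp(-i)<3$. ∎

## Appendix B: The Proof of Technical Results in Section 4

### B.1 The proof of Lemma 4.1 (the probe)

Put $\nu^t:=\eta As^t$ and $\tilde s^t:=s^t+\nu^{t-1}$. Then (3) becomes
$$\tilde s^{t+1}=\tilde s^t-\nu^t-\eta\mathsf f^tv. \tag{8}$$
A hat denotes a generating function in the variable $\zeta$. With $P:=1-(1-2\alpha)\zeta-\alpha\zeta^2$ and $\mathcal K:=\zeta(2-\zeta)/P$, equation (3) gives
$$\hat s_1=-\frac{\eta\zeta\hat{\mathsf f}}P,\qquad \hat s_2=\beta\mathcal K\hat s_1,\qquad \hat s_3=(1+\beta^2\mathcal K^2)\hat s_1.$$
The coefficients of $1/P$ lie in $[0,1]$ and sum to $1/\alpha$. Those of $\mathcal K$ therefore have absolute sum at most $3/\alpha$. Since $\beta^2/\alpha^2=\delta\gamma$, we obtain, in both the $\ell_2$ and the $\ell_\infty$ norm over time,
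$$\|s\|\le C\gamma\|s_1\|,\qquad \|\nu\|\le\alpha\big(2+4\sqrt{\delta\gamma}+12\delta\gamma\big)\|s_1\|\le\alpha(4+14\delta\gamma)\|s_1\|. \tag{9}$$

(a) The input has $\ell_1$ norm $1/\tau$, so $\|s_1\|_2^2\le\eta^2/(\tau^2\alpha)$. Using $\alpha\gamma\le c_0$ and $\delta=c_0/2400$ in (9), we get
$$\|\nu\|_2^2\le\Big(32c_0+\frac{c_0^2\delta\gamma}6\Big)\frac{\eta^2}{\tau^2}. \tag{10}$$

By (8), the sequence $\check s^t:=\tilde s^t-\frac\eta\tau\bar\tau^tv$ satisfies $\check s^{t+1}=\check s^t-\nu^t$. It starts at $-\eta v/\tau$ and tends to zero. Telescoping its squared norm gives
$$2\sum_t\langle\nu^t,\check s^t\rangle=\frac{2\eta^2}{\tau^2}+\|\nu\|_2^2.$$
Substituting $s^t=\check s^t+\frac\eta\tau\bar\tau^tv-\nu^{t-1}$, we find
$$2\sum_t\langle\nu^t,s^t\rangle\ge\frac{2\eta^2}{\tau^2}-\|\nu\|_2^2+\frac{2\eta}\tau\langle\hat\nu(\bar\tau),v\rangle. \tag{11}$$

The last term is explicit, because $\langle\hat\nu,v\rangle=\hat s_1\big[2\alpha-\beta^2\mathcal K(1-\zeta)/P\big]$. With $P_*:=P(\bar\tau)\in[\tau,(1+c_0)\tau]$,
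$$\frac{2\eta}\tau\langle\hat\nu(\bar\tau),v\rangle=\frac{\eta^2}{\tau^2}\cdot\frac{2\bar\tau}{2-\tau}\Big[\frac{\beta^2\tau(1-\tau^2)}{P_*^3}-\frac{2\alpha}{P_*}\Big].$$
The negative part is at least $-2c_0\eta^2/\tau^2$.

If $\gamma>2$, then $\tau<1/2$ and $\alpha=c_0\tau$. The positive part is then at least $\frac13c_0^2\delta\gamma\,\eta^2/\tau^2$, which is twice the corresponding loss in (10). If $\gamma\le2$, the right side of (11) is at least $\eta^2/\tau^2$ even without the positive part. In both cases, for an absolute $c_1>0$,
$$\sum_t\langle\nu^t,s^t\rangle\ge\frac{2c_1\gamma\eta^2}{\tau^2}.$$

Take $\vartheta:=c_2\alpha/(\gamma\eta)$ with a small absolute $c_2\le1$. By (9), $\eta\vartheta\sum_t\langle v,s^t\rangle^2\le c_1\gamma\eta^2/\tau^2$. This proves (a).

(b) Here $\|s_1\|_\infty\le3\eta\bar D/\alpha$. By (9),
$$\|s\|_\infty+\|\tilde s\|_\infty\le\frac{C\gamma\eta\bar D}\alpha,\qquad \|\nu\|_\infty\le C\gamma\eta\bar D.$$
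Squaring (8) yields
$$2\langle\nu^t,s^t\rangle\ge\|\tilde s^t\|^2-\|\tilde s^{t+1}\|^2-2\eta\mathsf f^t\langle v,\tilde s^t\rangle-2\langle\nu^t,\nu^{t-1}\rangle.$$
Since $\gamma\le1/\alpha$, the last two terms are at most $C\gamma\eta^2\bar D^2/\alpha$ in absolute value. The same bound holds for $\eta\vartheta\langle v,s^t\rangle^2$ and $\eta\bar D^2/(4\vartheta)$. Summing over $t<k$ proves (b). ∎

### B.2 The proof of Lemma 4.2 (the choice of scale)

Given $m$, define $\bar D$ by $\mathcal G\mu^2=16m$. For a sufficiently large absolute integer $\Gamma$, the two required bounds on $\bar D$ follow from
$$\gamma\eta^2\Big(\frac m{\tau^2}+m^3\Big)\ge\Gamma n,\qquad \min\{\eta,\tau\}\Big(m+\frac1{\tau^2m}\Big)\ge\Gamma. \tag{12}$$
Let $\theta:=n/q(n,\tau)\ge1$, and let $m_0$ be the least even integer that is at least $8\Gamma\theta/\eta^2$. Take $m:=m_0$ if $\tau m_0\le1/\Gamma$, and $m:=\Gamma^2m_0$ otherwise. Then $m\le C\theta/\eta^2$.

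We have $\eta m\ge\Gamma$ and $\tau m+1/(\tau m)\ge\Gamma$. This gives the second inequality in (12). For the first, it suffices to show that
$$\frac{\gamma\theta}{n\tau^2}+\frac{\gamma\theta^3}{n\eta^4}\ge\frac18.$$
There are three cases.

- Suppose $n^{2/3}\tau^{-1/3}\ge\tau^{-3}$. Then $\theta^3\ge n\tau/8$. Since $\gamma/\eta^4\ge1/\tau$ always holds, the second term is at least $1/8$.
- Suppose $n^{2/3}\tau^{-1/3}<\tau^{-3}$ and $\eta^2\ge\tau$. Then $\theta\ge n\tau^3/2$ and $\gamma=1/\tau$, so the first term is at least $1/2$.
- In the remaining case, $\theta^3\ge\theta\ge n\tau^3/2$ and $\gamma/\eta^4\ge\tau^{-3}$. The second term is at least $1/2$. ∎

### B.3 The proof of Lemma 4.3 (the clock)

Fix one coordinate and drop its index. The characteristic roots of the recursion are $\omega$ and $\omega':=(\omega-1)/(2\omega-1)$, and $|\omega'|\le\phi$. Take the solution
$$a^k=N\omega^k+\kappa(\omega')^k,\qquad \kappa:=\frac{N(1-\omega^{-1})\omega'}{1-\omega'}.$$
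It satisfies $a^{-1}=a^0$. Since $|\kappa|\le2N\phi^2$, we have $a^k=N\omega^k+\mathcal O(1/N)$ uniformly for $k\ge0$.

The corresponding entry $\lambda$ of $\Lambda$ satisfies
$$\eta|\lambda|=(1+o(1))\phi,\qquad \eta|\operatorname{Re}\lambda|=\frac{(1-\cos\phi)(2\cos\phi-1)}{5-4\cos\phi}\le\frac{\phi^2}2.$$
These relations give the first three claims.

At lag $t$, coordinate $l$ contributes the distance $2N|\sin(\phi_lt/2)|+o(1)$. For $t\le4m$, the total distance is $t+o(1)$. Whenever $\phi_lt\le1$, the contribution is at least $0.9N\phi_lt-o(1)$. Apply this with $l=1$ on $[4m,N]$, with $l=2$ on $[N,N^{7/4}]$, and with $l=3$ on $[N^{7/4},N^{5/2}]$. ∎

### B.4 The proof of Lemma 4.4 (validity of the instance)

Young's inequality gives $D(a)\langle v,s\rangle\ge-\vartheta\langle v,s\rangle^2-\bar D^2/(4\vartheta)$. Therefore
$$\langle Gx,x\rangle=\chi(x)\Big(\frac1n\sum_i\langle f_i(u),u\rangle-h(u)\Big)\ge0.$$
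Since $G0=0$, Assumption 1.1(b) holds with $\rho=0$.

The cells are disjoint, so $\sum_j|\psi_j(a)-\psi_j(a')|\le\|a-a'\|$. Hence the stacked map $n^{-1/2}(D_i)_i$ has Lipschitz constant at most $\sqrt n\bar D/m\le c_0$. We also have $\|A\|\le2c_0$, $\vartheta\le c_0$, $\|\Lambda\|=o(1)$, and $f_i(0)=0$.

On the support of $\chi$ we have $r\ge\max\{\|u\|,N\}$. There, for large $N$,
$$|h|\le Cc_0r^2,\qquad \|\nabla h\|\le Cc_0r,$$
where $C$ does not depend on $c_0$. The stacked map $n^{-1/2}(f_i,-h/r)_i$ thus has norm at most $Cc_0r$ and local Lipschitz constant at most $Cc_0$. The local Lipschitz constant of $\chi$ is at most $3/r$.

The product is continuous and vanishes outside the support of $\chi$, so it is globally $Cc_0$-Lipschitz. Choose $c_0$ with $Cc_0\le1$. The bounds on $\|x^0\|$ and $V_G$ follow from Lemma 4.3 and $|D_i|\le n\bar D$. ∎
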